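\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,cite}
\newtheorem{mydef}{\bf Definition}
\newtheorem{mythm}{\bf Theorem}
\newtheorem{myprob}{\bf Problem}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{mypro}{\bf Proposition}
\newtheorem{myexm}{\bf Example}
\newtheorem{myfact}{\bf Fact}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\ReachP}{\textsc{Reach}$^{+}$}
\newcommand{\Cover}{\textsc{Cover}}

\title{\LARGE \bf On the Exact Computation and Complexity of Backward Reachable Sets for Max-Plus Linear Systems with Non-Convex Inputs and Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the $N$-step backward reachable sets of max-plus linear systems whose control region and target are arbitrary Boolean combinations of tropical half-spaces. There are no disturbances and no constraints on intermediate states. We show that the dynamics need not be unrolled: for $n$ states, one linear formula with $n^2+n+1$ auxiliary integer variables describes these sets exactly for all $N$ at once. For rational data and fixed numbers of states and inputs, it follows that one can decide in polynomial time whether an initial region meets the backward reachable set, with $N$ written in binary or left free, and can compute the least horizon and a control sequence. Without a bound on the number of inputs, both decision problems are $\Sigma_3^p$-complete, and deciding whether the whole initial region lies in the $N$-step set is $\Pi_4^p$-complete. Six states and a diagonal state matrix suffice for hardness. The inclusion problem is coNP-complete in fixed dimension, from ten states and six inputs on. We also give matching upper and lower bounds for tropical polyhedra and for a fixed number of inputs.
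\end{abstract}

\section{Introduction}
Max-plus linear systems (MPLS) describe processes in which an event occurs as soon as its predecessors have occurred and given delays have elapsed. Their state is a vector of event dates, and they are the state-space form of timed event graphs \cite{bcoq}. Production lines and railway timetables are the standard applications.

Many verification and control questions for MPLS are questions of \emph{backward reachability}: from which states can a given set be reached in $N$ steps? If the set is unsafe, one asks whether some initial state can reach it, at a given horizon or at any horizon. If it is a goal, one asks whether every initial state can be steered to it. Alternatives, such as a choice among time slots, make both the target and the set of admissible inputs non-convex.

Several approaches are available. For unconstrained inputs, Gaubert and Katz \cite{gk} showed that the reachable space need not be finitely generated, but that for integer data it has a semilinear set of generators. For finite horizons, \cite{adzkiya} propagates unions of difference-bound matrices (DBMs), and \cite{mufid} encodes the unrolled dynamics for an SMT solver. The work done by these two methods grows with the number of steps.

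More recently, Li, Li and Yin \cite{lly} posed the problem of computing the $N$-step backward reachable set when the control region and the target are built from tropical half-spaces by unions, intersections and complements. Extending the double description method \cite{agg13}, they approximate this set by its closure. They handle $N$ steps by stacking all inputs into one vector, so the dimension grows with $N$. Disturbances are considered in \cite{ly}. It is not determined in \cite{lly} how hard the problem is, whether its dependence on $N$ can be avoided, or whether it is decidable when $N$ is not given. For conventional linear systems with non-convex control sets, the last question has a negative answer \cite{fijalkow}.

In this paper, we answer these questions for the model of \cite{lly}, which has no disturbances and no constraints on intermediate states. First, for arbitrary real data, we give one exact description of the backward reachable sets that is valid for all horizons (Theorem~\ref{thm:form}). Second, for rational data and fixed numbers of states and inputs, we decide reachability in time polynomial in the bit size of the data and in $\log N$, and we compute minimum-time controls (Theorem~\ref{thm:alg}). No method that lists DBMs or tropical polyhedra can have this dependence on $N$. Third, for rational data and binary horizons, we determine the complexity of the safety and steering questions, in general and under the natural restrictions (Theorem~\ref{thm:class}). In general they are complete for the third and the fourth level of the polynomial hierarchy, respectively.

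Section~\ref{sec:pre} collects the background, and Section~\ref{sec:prob} states the problems. Section~\ref{sec:idea} outlines the approach. Section~\ref{sec:elim} eliminates the horizon, and Section~\ref{sec:alg} derives the algorithms. Section~\ref{sec:cx} proves the classification, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Max-Plus Algebra and Tropical Polyhedra}
Let $\D=\mathbb{R}\cup\{\eps\}$ with $\eps=-\infty$, $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Products and powers of matrices are max-plus and are written $Ax$ and $A^k$. Products of scalars, such as $\lambda k$, are conventional. The componentwise order is $\preceq$, and $\Supp(x)=\{i\mid x_i\ne\eps\}$. The entry $(A^k)_{ij}$ is the largest weight of a walk of length $k$ from $i$ to $j$ in the graph with arc weights $A_{ij}$.

An affine half-space is a set
\[\textstyle\{x\in\D^n\mid \bigoplus_i(a_i+x_i)\oplus c\le\bigoplus_i(b_i+x_i)\oplus d\}\]
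with coefficients in $\D$. A \emph{tropical polyhedron} is a finite intersection of such sets, and is always given by its inequalities. It is connected and closed under $\oplus$. As in \cite{lly}, $\mathscr{Z}_n$ is the class of Boolean combinations of affine half-spaces of $\D^n$. Its members are given by Boolean formulas.

\subsection{Zones}
A \emph{zone} is a non-empty subset of $\D^n$ defined by a prescribed support and by finitely many constraints $x_i-x_j\le c$ or $x_i-x_j<c$ on the finite coordinates, where $x_0=0$. It is thus an affine DBM with a fixed support. We use three standard properties.
\begin{itemize}
\item[(Z1)] A zone is closed under componentwise minimum.
\item[(Z2)] A coordinate projection of a zone is a zone, whose constants are sums of at most $n$ of the original constants. It is found by a shortest path computation.
\item[(Z3)] A set in $\mathscr{Z}_n$ defined with $h$ half-spaces is a union of zones whose constants are differences of its coefficients. Their number is bounded in terms of $n$ and $h$. For fixed $n$ it is polynomial in $h$, and the zones can be listed in polynomial time.
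\end{itemize}
For (Z3), fix the support and the outcome of every comparison between two monomials of the same half-space. These outcomes are the faces of a hyperplane arrangement.

\subsection{Linear Formulas and Complexity Classes}
A \emph{linear formula} is a Boolean combination of conventional linear inequalities. Each variable ranges over $\mathbb{Z}$ or over $\D$. The value $\eps$ is treated by a case distinction, using atoms $x_i=\eps$.

\begin{myfact}\label{fact:ilp}
A satisfiable linear formula in $d$ variables, with rational coefficients of bit size at most $\beta$, has a solution of bit size polynomial in $d$ and $\beta$, whatever the number of its atoms. For fixed $d$, one can decide satisfiability and find a solution in polynomial time.
\end{myfact}

To see this, fix the truth values of the atoms. For fixed $d$, polynomially many choices are realizable. Eliminating the real variables leaves inequalities that each combine at most $d+1$ given ones, with determinants as multipliers. After clearing denominators, strict inequalities between integers can be made non-strict. The size bound then follows from \cite[Theorem 17.1]{schrijver} and the algorithm from \cite{lenstra}. The real variables are recovered by linear programming.

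\begin{myfact}\label{fact:mpg}
Non-emptiness of a rational tropical polyhedron reduces to mean payoff games, and so belongs to $\mathrm{NP}\cap\mathrm{coNP}$ \cite{agg12}.
\end{myfact}

Quantified Boolean sentences with $k$ alternating blocks are complete for $\Sigma_k^p$ if the first block is existential, and for $\Pi_k^p$ if it is universal. The quantifier-free part may be taken in 3-CNF if the last block is existential, and in 3-DNF otherwise \cite{stockmeyer}. The class $\Delta_2^p$ is polynomial time with an NP oracle.

\section{Problem Formulation}\label{sec:prob}
We consider the system
\begin{equation}\label{eq:sys}
x(t)=Ax(t-1)\oplus Bu(t),\qquad u(t)\in\U,
\end{equation}
with $A\in\D^{n\times n}$, $B\in\D^{n\times m}$ and $\U\in\mathscr{Z}_m$. For a target $S\in\mathscr{Z}_n$ and $N\ge1$, let $K^{(N)}$ be the set of states $x(0)$ from which some input sequence gives $x(N)\in S$. This is the set that \cite[Problem 1]{lly} asks to determine.

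\begin{myprob}
Describe $K^{(N)}$ exactly for all $N$. Given also an initial region $X\in\mathscr{Z}_n$, decide the following.
\begin{itemize}
\item \Reach: given $N$, is $X\cap K^{(N)}\ne\emptyset$?
\item \ReachP: is $X\cap K^{(N)}\ne\emptyset$ for some $N\ge1$?
\item \Cover: given $N$, is $X\subseteq K^{(N)}$?
\end{itemize}
\end{myprob}

In all statements about complexity, the finite coefficients are rational, and all numbers, including $N$, are written in binary.

\begin{remark}
Periodic timetables are covered. Suppose that the constraints are $u(t)\in\U+t\tau$ and $x(N)\in S+N\tau$. Subtracting $t\tau$ from all dates at step $t$ gives \eqref{eq:sys} with $A$ replaced by $A-\tau$. It is therefore natural to allow cycle means of both signs.
\end{remark}

\section{Basic Ideas}\label{sec:idea}
We say that the input $u(N-k)$ has \emph{age} $k$, and put $G_k=A^kB$. The final state is
\begin{equation}\label{eq:sum}
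\textstyle y=A^Nx(0)\oplus\bigoplus_{k=0}^{N-1}G_k\,u(N-k).
\end{equation}
Our method has three steps. (i) At most $n$ inputs are needed to attain the coordinates of $y$, as in the tropical Carath\'eodory theorem \cite{ds}. (ii) The other inputs cannot be dropped, since $\U$ may contain no idle input. At \emph{every} age there must \emph{exist} an input whose effect stays below $y$. This alternation is what places the problem above NP. (iii) We remove the quantifier over ages by locating the first age at which no such input exists.

Step (iii) uses test points, in the manner of Cooper \cite{cooper}. A general elimination procedure would not give a polynomial algorithm, since Presburger sentences with prefix $\exists\forall$ are NP-hard with only two variables \cite{schoening}. What helps here is that all test points are constant translates of at most $n^2$ integers determined by $y$, however complicated $\U$ is.

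\section{Elimination of the Horizon}\label{sec:elim}
In this section the finite coefficients are arbitrary real numbers. We put $T=2n^2$ and $p=\mathrm{lcm}(1,\dots,n)$.

\begin{mydef}
A vector $y\in\D^n$ \emph{admits} the age $k\ge0$ if $G_kv\preceq y$ for some $v\in\U$.
\end{mydef}

\begin{mylem}\label{lem:dec}
The state $y$ is reachable from $x$ in $N$ steps if and only if both of the following hold.
\begin{itemize}
\item[(a)] There are distinct ages $k_1,\dots,k_h<N$, with $0\le h\le n$, and inputs $v^1,\dots,v^h\in\U$ such that $y=A^Nx\oplus\bigoplus_{l}G_{k_l}v^l$.
\item[(b)] The vector $y$ admits every age $k<N$.
\end{itemize}
\end{mylem}
\begin{proof}
Every summand of \eqref{eq:sum} is at most $y$, which gives (b). Keeping the first summand and, for each coordinate, one summand that attains it gives (a). Conversely, apply $v^l$ at age $k_l$, and at each other age apply an input provided by (b).
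\end{proof}

We next describe how $G_k$ depends on $k$. A \emph{term} is a tuple $(\alpha,\lambda,\ell,\rho)$ with $\alpha,\lambda\in\mathbb{R}$ and integers $0\le\rho<\ell\le n$. It is \emph{active} at $k$ if $k\equiv\rho\pmod{\ell}$, and its value there is $\alpha+\lambda k$. The following lemma is a form of Nachtigall's expansion \cite{nachtigall,csr}. We include its short proof.

\begin{mylem}\label{lem:pow}
There is a set $\Lambda$ of at most $n$ real numbers with the following property. Each entry of $A^k$ and of $G_k$ has a list of at most $n^5$ terms, with slopes $\lambda\in\Lambda$, such that for all $k\ge T$ the entry is the largest value of an active term, or $\eps$ if none is active. For rational data the lists are computable in polynomial time.
\end{mylem}
\begin{proof}
For each node $c$ lying on a cycle, let $\lambda_c=\max_{1\le\ell\le n}(A^\ell)_{cc}/\ell$, attained at $\ell=\ell_c$. Let $\Lambda$ be the set of these numbers. We claim that for $k\ge T$,
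\begin{equation}\label{eq:pow}
(A^k)_{ij}=\max_{c,a,b}\big\{(A^a)_{ic}+(A^b)_{cj}+\lambda_c(k-a-b)\big\},
\end{equation}
where $0\le a,b<n^2$ and $a+b\equiv k\pmod{\ell_c}$.

Each finite number on the right is the weight of a walk of length $k$ from $i$ to $j$. Conversely, take an optimal such walk. It contains a cycle. Choose a visited node $c$ with the largest $\lambda_c$. Every closed walk on visited nodes splits into simple cycles, so its mean weight is at most $\lambda_c$. Cut the optimal walk in two at a visit to $c$. If a part has length at least $n\ell_c$, two of its positions $0,\ell_c,\dots,n\ell_c$ carry the same node, and we delete the closed walk between them. Repeating this, we end with parts of lengths $a,b<n^2$. The deleted length $k-a-b$ is a multiple of $\ell_c$, and the deleted weight is at most $\lambda_c(k-a-b)$. This proves \eqref{eq:pow}.

Multiplying by $B$ gives the same formula for $G_k$, with $(G_b)_{cj}$ in place of $(A^b)_{cj}$.
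\end{proof}

Fix a decomposition of $\U$ into zones as in (Z3). For a zone $Z$ and an index $j$ in its support, let $\theta_j^Z=\inf_{v\in Z}v_j\in\D$. Let $\prec_j^Z$ stand for $\le$ if the infimum is attained, and for $<$ otherwise. Let $\Theta$ be the set of all finite $\theta_j^Z$.

\begin{mylem}\label{lem:zone}
The zone $Z$ contains an input $v$ with $G_kv\preceq y$ if and only if
\[\theta_j^Z\prec_j^Z y_i-(G_k)_{ij}\]
for all $j$ in the support of $Z$ and all $i$ with $(G_k)_{ij}\ne\eps$.
\end{mylem}
\begin{proof}
On $Z$, the inequality $G_kv\preceq y$ is the list of bounds $v_j\le y_i-(G_k)_{ij}$ for these pairs $(i,j)$. The stated condition says that each bound alone is met by some point of $Z$. The minimum of these points meets all the bounds, and it belongs to $Z$ by (Z1).
\end{proof}

In this case we say that $y$ admits $k$ \emph{through} $Z$. For $k\ge T$, Lemma~\ref{lem:pow} turns the condition into
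\begin{equation}\label{eq:slack}
\theta_j^Z\prec_j^Z y_i-\alpha-\lambda k
\end{equation}
for all $j$ in the support of $Z$, all $i$, and all terms of the entry $(i,j)$ that are active at $k$. We call the right-hand side the \emph{slack} of the term.

Let $\Gamma$ be the set of sums $\theta+\alpha$, where $\theta\in\Theta$ and $\alpha$ is the first component of a term of $G_k$. For rational data, (Z2) and (Z3) show that the elements of $\Gamma$ have polynomial bit size. If $m$ is fixed, $\Gamma$ can be listed in polynomial time.

\begin{mylem}\label{lem:test}
Let $\mu=\min(p,n^m)$, and suppose that $k$ is the least age not admitted by $y$. Then either $k<T+\mu$, or
\begin{equation}\label{eq:test}
0\le k-(y_i-\gamma)/\lambda\le\mu
\end{equation}
for some $i\in\Supp(y)$, $\gamma\in\Gamma$ and positive $\lambda\in\Lambda$.
\end{mylem}
\begin{proof}
Suppose that $k\ge T+\mu$. In each column $j$ that has a term active at $k$, select one whose slack at $k$ is least, over all rows. Let $\ell$ be the least common multiple of the moduli of the selected terms. Then $\ell\le\mu$, so $k-\ell\ge T$, and all selected terms are active at $k-\ell$.

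By minimality, $y$ admits $k-\ell$ through some zone $Z$. It does not admit $k$ through $Z$, so \eqref{eq:slack} fails at $k$ in some column $j$. It then fails for the term selected in that column. For the same term it holds at $k-\ell$. This is possible only if $y_i$ and $\theta_j^Z$ are finite, $\lambda>0$, and
\[y_i-\alpha-\lambda k\le\theta_j^Z\le y_i-\alpha-\lambda(k-\ell).\]
This gives \eqref{eq:test} with $\gamma=\theta_j^Z+\alpha$.
\end{proof}

We can now describe all the backward reachable sets at once.

\begin{mythm}\label{thm:form}
Let $A$, $B$, $\U\in\mathscr{Z}_m$ and $S\in\mathscr{Z}_n$ be arbitrary.
\begin{itemize}
\item[(i)] There is a linear formula $\Phi$ such that, for all $x\in\D^n$ and all integers $N\ge1$,
\[x\in K^{(N)}\iff\exists y,v,z\ \ \Phi(x,N,y,v,z),\]
where $y\in\D^n$, $v\in\D^{nm}$ and $z\in\mathbb{Z}^{n^2+n+1}$.
\item[(ii)] There is a number $H$, independent of $x$ and $N$, such that every $x\in K^{(N)}$ is steered to $S$ by a sequence of $N$ inputs made of at most $H$ consecutive blocks, each periodic with period $p$.
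\end{itemize}
For rational data, the coefficients of $\Phi$ have polynomial bit size. If moreover $n$ and $m$ are fixed, then $\Phi$ is computable in polynomial time and $H$ is polynomially bounded.
\end{mythm}
\begin{proof}
(i) The formula $\Phi$ states that $y\in S$ and that (a) and (b) of Lemma~\ref{lem:dec} hold.

For (a), write $N=pz_0+\rho_0$ and $k_l=pz_l+\rho_l$. Take a disjunction over $h$, over the residues $0\le\rho_l<p$, and over the values of those among $N,k_1,\dots,k_h$ that are less than $T$. In each case, Lemma~\ref{lem:pow} expresses every entry of $A^N$ and $G_{k_l}$ as a maximum of known affine functions of $z_0$ or $z_l$. Thus (a) is a linear formula.

For (b), take an integer variable $z_{i\lambda}$ for each $i\in\Supp(y)$ and each positive $\lambda\in\Lambda$, subject to
\[0\le y_i/\lambda-pz_{i\lambda}<p.\]
There are at most $n^2$ such variables, and $y$ determines them. If $k$ satisfies \eqref{eq:test}, adding the two double inequalities shows that $k-pz_{i\lambda}$ belongs to
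\[Q_\lambda=\{d\in\mathbb{Z}\mid 0\le d+\gamma/\lambda\le2p\text{ for some }\gamma\in\Gamma\}.\]
This finite set does not depend on $y$ or $N$. By Lemma~\ref{lem:test}, (b) is equivalent to the conjunction of the following conditions:
\begin{itemize}
\item for each $0\le k<T+p$: if $k<N$, then $y$ admits $k$;
\item for each $i$, $\lambda$ and $d\in Q_\lambda$: if $T\le pz_{i\lambda}+d<N$, then $y$ admits $pz_{i\lambda}+d$.
\end{itemize}
Conditions of the first kind are linear formulas by Lemma~\ref{lem:zone}. In those of the second kind, the age is congruent to $d$ modulo $p$, so the active terms are known. Admission is then the disjunction, over the zones of $\U$, of the systems \eqref{eq:slack}, which are linear in $y$ and $z_{i\lambda}$.

Since $p\le n!$, all constants used have polynomial bit size when the data are rational. If $n$ and $m$ are fixed, then $p$ and $T$ are constants, and all the index sets above can be listed in polynomial time.

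(ii) Take $y\in S$ satisfying (a) and (b). Mark on the real line the ages less than $T$, the ages $k_l$, and the numbers $(y_i-\gamma)/\lambda$ with $i\in\Supp(y)$, $\gamma\in\Gamma$ and $\lambda\in\Lambda\setminus\{0\}$. There are at most $M=T+n+n^2|\Gamma|$ marks. Each marked age forms a block, with its input chosen as in Lemma~\ref{lem:dec}. The ages in each open interval left by the marks form another block. Hence $H=2M+1$ blocks suffice.

In a block of the second type, each inequality \eqref{eq:slack} has a constant truth value. So all ages of the block in one residue class modulo $p$ are admitted through a common zone $Z$. Take inputs in $Z$ for the first and the last of these ages, and let $v\in Z$ be their minimum. For each term active on the class, the inequality $\alpha+\lambda k+v_j\le y_i$ holds at both ends, hence in between. Thus $v$ serves the whole class.
\end{proof}

\begin{myexm}
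Let $A=\mathrm{diag}(1,-1)$, let $B$ be the identity, and let $\U=\{(0,\eps),(\eps,0)\}$. A finite vector $y$ admits $k$ exactly when $k\le y_1$ or $k\ge-y_2$. For $0\le y_1<N-1$, condition (b) therefore reads $\lfloor y_1\rfloor+1+y_2\ge0$. This is a staircase with $N-1$ steps, described by one integer variable.
\end{myexm}

\section{Exact Reachability Analysis for MPLS}\label{sec:alg}
Theorem~\ref{thm:form} leads to the following procedure.
\begin{enumerate}
\item Compute the terms of Lemma~\ref{lem:pow} and the zones of $\U$.
\item Build $\Phi$, and add $x\in X$ and the constraint on $N$.
\item Solve the resulting linear formula.
\item Recover the blocks of the input sequence as in the proof of Theorem~\ref{thm:form}(ii).
\end{enumerate}

\begin{mythm}\label{thm:alg}
For fixed $n$ and $m$ and rational data, \Reach{} and \ReachP{} are solvable in polynomial time. When they exist, one can also compute in polynomial time the least $N$ with $X\cap K^{(N)}\ne\emptyset$, a state in this set, and an input sequence in block form that steers it to $S$. For real algebraic data, both problems are decidable in every dimension.
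\end{mythm}
\begin{proof}
For fixed $n$ and $m$, the formula in step 3 has polynomial size and a fixed number of variables, so Fact~\ref{fact:ilp} applies. It also bounds the bit size of the least horizon, which is then found by binary search on an added constraint $N\le N_0$. Step 4 finds at most $2pH$ points in zones cut by upper bounds.

For algebraic data, the construction of $\Phi$ remains effective. Fix the truth values of the atoms, let all finite variables range over the reals, and project onto those that must be integers. The result is a convex set defined by a first-order formula over the real field with integer coefficients. Whether such a set contains an integer point is decidable \cite{kp}.
\end{proof}

\begin{remark}
The computed inputs reach $S$ itself, also when $S$ is not closed. As noted in \cite{lly}, inputs obtained from the closure approximation do not have this guarantee.
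\end{remark}

An explicit description by DBMs can be obtained as well.

\begin{mypro}\label{pro:exp}
The set $K^{(N)}$ is a union of at most $cN^{2n}$ zones, where $c$ does not depend on $N$. For rational data, the constants of these zones have bit size polynomial in the size of the data and in $\log N$. If moreover $n$ and $m$ are fixed, the zones can be listed in time polynomial in the size of the data and in $N$.
\end{mypro}
\begin{proof}
By Lemma~\ref{lem:zone}, condition (b) depends only on $\Supp(y)$ and on the position of each $y_i$ among the numbers $\theta+(G_k)_{ij}$ with $\theta\in\Theta$, $j\le m$ and $k<N$. It therefore defines a union of at most $(2Nm|\Theta|+2)^n$ boxes.

There are at most $(n+1)N^n$ choices of ages in (a). For each choice, (a) and $y\in S$ define a set of tuples $(x,y,v)$ in $\mathscr{Z}_{2n+nm}$, with a number of half-spaces that does not depend on $N$. Split this set into zones by (Z3), intersect with the boxes, and project onto $x$ by (Z2). The bound on the constants follows, because the entries of $A^N$ and $G_k$ satisfy it.
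\end{proof}

The next example shows that the exponent must be linear in $n$. The same is true if the closure of $K^{(N)}$ is written as a union of tropical polyhedra.

\begin{myexm}
Let $A=\mathrm{diag}(0,2)$, $B=(\eps,0)^{\top}$, $\U=\{\eps\}\cup[0,1]$ and $S=\{y_1=y_2\}$. Near the half-line $\{x_1\ge0,\ x_2=-2N-2\}$, a state lies in $K^{(N)}$ exactly when $x_1\in\bigcup_{k=0}^{N-1}[2k,2k+1]$. Now take the product of $n/2$ copies of this system. Both $K^{(N)}$ and its closure meet the product of the half-lines in $N^{n/2}$ connected components. A zone or a tropical polyhedron meets this product in a connected set. Hence at least $N^{n/2}$ of them are needed.
\end{myexm}

\section{Complexity of the Problem}\label{sec:cx}
We now show that the dimension restriction in Theorem~\ref{thm:alg} is needed, and determine how much tropical convexity helps.

\begin{table}[h]
\centering
\caption{Complexity for rational data and binary horizons}\label{tab}
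\begin{tabular}{clccc}
\toprule
 & Restriction & \Reach & \ReachP & \Cover\\
\midrule
1 & none & $\Sigma_3^p$ & $\Sigma_3^p$ & $\Pi_4^p$\\
2 & $\U$ a tropical polyhedron & $\Sigma_2^p$ & $\Sigma_2^p$ & $\Pi_3^p$\\
3 & $\U,S,X$ tropical polyhedra & $\Delta_2^p$ & $\Sigma_2^p$ & $\Pi_2^p$\\
4 & $m$ fixed, or $(\eps,\dots,\eps)\in\U$ & NP & NP & $\Pi_2^p$\\
5 & $n$ and $m$ fixed & P & P & coNP\\
\bottomrule
\end{tabular}
\end{table}

\begin{mythm}\label{thm:class}
Each problem belongs to the class shown in Table~\ref{tab}. In rows 1--4 it is complete for that class under polynomial-time many-one reductions. In row 5, \Cover{} is coNP-complete when $n\ge10$ and $m\ge6$. Hardness in row 1 holds for $n=6$, one fixed diagonal matrix $A$, and one fixed closed DBM $S$.
\end{mythm}

The proof occupies the rest of this section.

\subsection{Upper Bounds}
Consider \Reach{} and \ReachP. By Theorem~\ref{thm:form} and Fact~\ref{fact:ilp}, a positive instance has a witness $(x,N,y,(k_l,v^l)_l)$ of polynomial size. This uses only the number of variables and the size of the coefficients of $\Phi$, which need not be constructed. Guess the witness. The conditions $x\in X$, $y\in S$ and (a) are checked in polynomial time, with powers computed by repeated squaring. It remains to check (b).

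Whether $y$ admits a given age is in NP by Fact~\ref{fact:ilp}. So (b) is in $\Pi_2^p$, which gives the bound $\Sigma_3^p$. If $\U$ is a tropical polyhedron, so is $\{v\in\U\mid G_kv\preceq y\}$. Then (b) is in coNP by Fact~\ref{fact:mpg}, which gives $\Sigma_2^p$. If $(\eps,\dots,\eps)\in\U$, then (b) always holds. If $m$ is fixed, Lemma~\ref{lem:test} leaves polynomially many ages to test, because $\mu\le n^m$, and Lemma~\ref{lem:zone} tests each of them in polynomial time. These two cases give NP. Row 5 is Theorem~\ref{thm:alg}.

For \Reach{} in row 3, scale the data to integers. Rounding all coordinates down commutes with \eqref{eq:sys} and preserves $\U$, $S$ and $X$. So a positive instance has a final state in the grid $\{\eps,-R,\dots,R\}^n$, where $R$ is an explicit bound of polynomial bit size. Let $Y$ be the set of grid points of $S$ that satisfy (a) for some $x\in X$. Membership in $Y$ is in NP.

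The set $Y$ is closed under $\oplus$. Indeed, add two representations (a), combine the two inputs at each common age by $\oplus$, and keep at most $n$ ages that attain the result. Hence $Y$ is empty or has a greatest element $y^*$, whose coordinates are found by binary search with an NP oracle. Condition (b) is preserved when $y$ increases. The instance is therefore positive exactly when $y^*$ exists and satisfies (b), which takes one more query. This gives $\Delta_2^p$.

For \Cover, Proposition~\ref{pro:exp} and Fact~\ref{fact:ilp} show that $X\setminus K^{(N)}$ is empty or contains a point of polynomial size. Quantify universally over such points $x\in X$, and apply the bound for \Reach{} with the initial set $\{x\}$. Since $\Delta_2^p\subseteq\Pi_2^p$, this gives the last column.

\subsection{Lower Bounds with Six States}
The reduction looks for a long run of consecutive integers in a succinctly described set, a type of problem studied by Wagner \cite{wagner}. Let $\varphi(w,a,b,c)$ be a Boolean formula in four blocks of $r$ variables. Put $N=2^r$, and identify each block with an integer in $[0,N)$.

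We construct $\U$ so that its projection on the first five coordinates consists of the vectors $(t,-t,s,-s,w')$ with
\[t=N^2w+Na+b,\qquad s=N^2w'+Na',\]
where $\varphi(w,a,b,c)$ holds for some $c$, and $w',a'$ are arbitrary integers in $[0,N)$. To do so, take one further input for each bit, restrict it to $\{0,1\}$, and impose $\varphi$. A sum $\sum_j\beta_j\xi_j$ of bits $\xi_j$ with integer weights is computed by further inputs $\sigma_j$, with $\sigma_0=0$ and
\[(\xi_j=0\wedge\sigma_j=\sigma_{j-1})\vee(\xi_j=1\wedge\sigma_j=\sigma_{j-1}+\beta_j).\]
This defines a set $\U\in\mathscr{Z}_m$ by a formula of polynomial size.

Let $B_{ii}=0$ for $i\le5$, with all other entries $\eps$, and let
\begin{align*}
A&=\mathrm{diag}(-1,1,\eps,\eps,\eps,1),\\
S&=\{y_1\le y_3,\ y_2\le y_4,\ y_5\le y_6\le y_5+1\}.
\end{align*}
Consider $N'\ge1$ steps from $x$. Let $t_k$ be the value of $t$ at age $k$, and let $s,w'$ be the values at age $0$. Then
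\begin{align*}
y_1&=(x_1-N')\oplus\max_{k<N'}(t_k-k),\\
y_2&=(x_2+N')\oplus\max_{k<N'}(k-t_k),
\end{align*}
and $(y_3,y_4,y_5,y_6)=(s,-s,w',x_6+N')$. The first two inequalities of $S$ force $t_k=s+k$ for all $k<N'$.

Suppose that $x_1\le0$ and $x_2\le-N^3$. For $N'=N$, these two inequalities impose nothing else, since $0\le s\le N^3-N$. Hence $x\in K^{(N)}$ exactly when there is an integer $w\in[0,N)$ with
\[w\le x_6+N\le w+1\quad\text{and}\quad\exists a\,\forall b\,\exists c\ \varphi(w,a,b,c).\]
Thus $X=\{x_1\le0,\ x_2\le-N^3,\ -N\le x_6\le0\}$ is contained in $K^{(N)}$ exactly when $\forall w\exists a\forall b\exists c\,\varphi$ holds. So \Cover{} is $\Pi_4^p$-hard.

Next take $\varphi=(w=0)\wedge\psi(a,b,c)$, and any $x\in X$ with $-N<x_6<1-N$. In a successful trajectory, $t_0=s$ gives $w'=0$, and then $0\le x_6+N'\le1$ gives $N'=N$. So $x$ can reach $S$, in $N$ steps or in any positive number of steps, exactly when $\exists a\forall b\exists c\,\psi$ holds. This completes row 1.

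\begin{remark}
The answer in the last reduction is the same for all $x$ in a non-empty open set. Membership in the closure of $K^{(N)}$ is therefore $\Sigma_3^p$-hard too. Also, unless the polynomial hierarchy collapses, \Reach{} has no polynomial-time encoding as a satisfiability query in quantifier-free linear arithmetic.
\end{remark}

\subsection{Lower Bounds for Polyhedral Control Regions}
We use the encoding of assignments by residues due to Stockmeyer and Meyer \cite{sm}. Every block of Boolean variables has length $r$. Let $\pi_1,\dots,\pi_r$ be the first $r$ primes, and let $P$ be their product. Define $\zeta(k)\in\{0,1\}^r$ by $\zeta_s(k)=1$ exactly when $\pi_s$ divides $k$. Every assignment occurs among any $P$ consecutive values of $k$. Unless stated otherwise, $N=P$ and all state coordinates start at $\eps$.

A \emph{ring} of length $L$ consists of $L$ state coordinates that $A$ shifts cyclically with weight $0$. If an input coordinate $d$ is fed into position $0$, the final value at position $\rho$ is the maximum of $d$ over the ages $k\equiv\rho\pmod L$. For $L=1$ this is the maximum of $d$ over all ages, which we denote by $\hat d$.

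The truth of a clause with at most three literals at $\zeta(k)$ depends only on $k$ modulo a product $L$ of at most three of the primes. Feed $d$ into a ring of this length, and require in $S$ that the positions falsifying the clause equal $\eps$. With one ring per clause, we can \emph{guard} $d$ by any 3-CNF formula. The exact effect is that $d=\eps$ at every age $k$ for which $\zeta(k)$ falsifies the formula. Guards take polynomially many states and add only half-spaces to $S$.

\emph{Row 4.} Take one input $d$ and $\U=\D$. Guard $d$ by a 3-CNF formula, and require $\hat d\ge0$. The target is reachable, in $P$ steps or at all, exactly when the formula is satisfiable.

For \Cover, take $\forall w\exists a\,\varphi$. Keep $w$ in $r$ constant state coordinates, which range over $\{0,1\}^r$ in $X$. Feed the input into a ring of length $r$, put $N=r$, and let $S$ say that the ring holds an $a\in\{0,1\}^r$ with $\varphi(w,a)$. Then $X\subseteq K^{(N)}$ exactly when the sentence is true. Unused inputs can be added in both reductions.

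\emph{Row 2, given horizon.} Take $\exists a\forall b\,\psi$ with $\psi=D_1\vee\dots\vee D_m$ in 3-DNF, where no $D_j$ is contradictory. Let $\U=\{u\mid0\le\bigoplus_ju_j\}$, and guard $u_j$ by the $b$-literals of $D_j$. Whenever $D_j$ and $D_{j'}$ contain opposite $a$-literals, require in $S$ that $\hat u_j=\eps$ or $\hat u_{j'}=\eps$.

In a successful trajectory, one assignment $a$ satisfies the $a$-literals of all $D_j$ with $\hat u_j\ne\eps$. At each age $k$ some $u_j$ is finite, so $\psi(a,\zeta(k))$ holds. Conversely, given a suitable $a$, at age $k$ set $u_j=0$ for one $D_j$ that is true at $(a,\zeta(k))$, and set the other inputs to $\eps$. Hence \Reach{} is $\Sigma_2^p$-hard.

For \Cover, take $\forall w\exists a\forall b\,\psi$. Store $w$ as in row 4, and also require $\hat u_j=\eps$ whenever a $w$-literal of $D_j$ is false. This gives $\Pi_3^p$-hardness.

\emph{Rows 2 and 3, free horizon.} In the reduction from $\exists a\forall b\,\psi$, drop the disjunctions from $S$ and let the horizon choose $a$. For each $s$, add a ring of length $\pi_s$ with no input, which starts with $0$ at position $0$. If $D_j$ contains $a_s$, require that $\hat u_j$ be at most the value at position $0$. If it contains $\neg a_s$, require that $\hat u_j$ be at most the maximum over the other positions. Add a coordinate that starts at $0$ and increases by $1$ at each step, and require that it be at least $P$.

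Now $\U$ and $S$ are tropical polyhedra, and $X$ is a point. The target is reachable in $N'$ steps exactly when $N'\ge P$ and $\forall b\,\psi(\zeta(N'),b)$ holds. So \ReachP{} is $\Sigma_2^p$-hard.

\emph{Row 3, \Reach.} Put $\val(\zeta)=\sum_s2^{r-s}\zeta_s$. It is $\Delta_2^p$-complete to decide whether a formula $\varphi$ is satisfiable and its model of largest value is odd \cite{krentel}. We may assume 3-CNF: append variables for the values of the subformulas, followed by a copy of the last original variable.

Take inputs $e$, $f$, $w_s,w'_s$ for $0\le s\le r$, $g_s,g'_s$ for $1\le s\le r$, and one input $d_C$ for each clause $C$ of $\varphi\wedge\neg\zeta_r$. Define the polyhedron $\U$ by the two independent groups of inequalities
\begin{gather*}
w_0\le0,\quad g_s\le w_{s-1}+2^{r-s},\\
w_s\le w_{s-1}\oplus g_s,\quad e\le w_r,
\end{gather*}
and
\begin{gather*}
w'_0\le f,\quad g'_s\le w'_{s-1},\\
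w'_s\le(w'_{s-1}-2^{r-s})\oplus g'_s,\quad 0\le w'_r\oplus\textstyle\bigoplus_Cd_C.
\end{gather*}
Guard $g_s$ by $\zeta_s$, $g'_s$ by $\neg\zeta_s$, $e$ by $\varphi\wedge\zeta_r$, and $d_C$ by $\neg C$. Require $0\le\hat e$ and $\hat f\le\hat e$.

At age $k$, the largest possible $w_r$ is $\val(\zeta(k))$. So the largest possible $\hat e$ is the largest value of an odd model, or $\eps$ if there is none. For a given $f$, the largest possible $w'_r$ is $f-\val(\zeta(k))$. So the second group can be satisfied exactly when $\zeta(k)$ is not an even model or $f\ge\val(\zeta(k))$. The target is therefore reachable exactly when some odd model has a value at least that of every even model. This proves $\Delta_2^p$-hardness.

\emph{Row 3, \Cover.} Take $\forall w\exists\zeta\,\varphi$ in 3-CNF. For each $w$-literal $l$, take a constant state coordinate $x_l$. Let $X$ impose $0\le x_{w_s}\oplus x_{\neg w_s}$ on these coordinates. Take an input $e$ and an input $d_l$ for every literal $l$, and let $\U$ impose $e\le\bigoplus_{l\in C}d_l$ for each clause $C$. Guard $d_l$ by $l$ if $l$ is a $\zeta$-literal, and require $\hat d_l\le x_l$ if $l$ is a $w$-literal. Finally, require $\hat e\ge0$.

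The all-$\eps$ input is admissible, so it suffices to act at a single age. Thus $x\in K^{(P)}$ exactly when, for some $k<P$, every clause contains a $\zeta$-literal true at $\zeta(k)$ or a $w$-literal with $x_l\ge0$. This holds for all $x\in X$ exactly when the sentence is true.

\subsection{The Lower Bound in Fixed Dimension}
It remains to prove that \Cover{} is coNP-hard for $n=10$ and $m=6$. Here one real coordinate must carry all the Boolean variables, and a fixed number of growth rates must read them. Continued fractions make this possible. Nguyen and Pak \cite{np} used them for a related purpose.

Let $\omega=[0;10,\dots,10]$ have $r+2$ partial quotients equal to $10$. Let $f_i/q_i$ be its convergents, starting from $f_0/q_0=0/1$, and put $\eta_i=q_i\omega-f_i$. All these numbers have $O(r)$ bits. For $1\le i\le r$ we use the following classical properties \cite{khinchin}:
\begin{itemize}
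\item $q_i\ge10q_{i-1}$, $\eta_{i-1}\eta_i<0$, and $|\eta_i|<|\eta_{i-1}|<1$;
\item $|k\omega-k'|\ge|\eta_{i-1}|$ for all integers $k'$ and $0<k<q_i$.
\end{itemize}
Let $E_i$ be the set of integers $k\ge0$ for which the fractional part of $k\omega$ is less than $|\eta_{i-1}|$. Define the sets of real numbers
\[W_i^1=E_i+[0,\,0.5q_i],\qquad W_i^0=E_i+[0.5q_i,\,1.1q_i].\]

\begin{mylem}\label{lem:cf}
For each $i$, we have $W_i^0\cup W_i^1=[0,\infty)$. For each $\zeta\in\{0,1\}^r$, some $\xi\in[0,q_r]$ satisfies $\xi\notin W_i^{1-\zeta_i}$ for all $i$.
\end{mylem}
\begin{proof}
We have $0\in E_i$. Distinct elements of $E_i$ differ by at least $q_i$, by the second property. Let $k\in E_i$. Passing to $k+q_i$ adds $\eta_i$ to the fractional part, modulo $1$. If this leaves the interval $[0,|\eta_{i-1}|)$, adding $\eta_{i-1}$ returns to it, by the first property. So $k+q_i$ or $k+q_i+q_{i-1}$ lies in $E_i$. All gaps of $E_i$ therefore lie between $q_i$ and $1.1q_i$, which proves the first claim.

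It also follows that, for $k\in E_i$, the interval $k+[0.2q_i,0.4q_i]$ misses $W_i^0$, and the interval $k+[0.6q_i,0.8q_i]$ misses $W_i^1$. Each has length at least $2q_{i-1}$. For $i>1$, an interval of this length in $[0,\infty)$ has a point $k'\in E_{i-1}$ within $1.1q_{i-1}$ of its left end, so it contains $k'+[0,0.8q_{i-1}]$. Starting from $i=r$ and $k=0$, we can thus choose nested intervals that miss $W_i^{1-\zeta_i}$ for $i=r,\dots,1$.
\end{proof}

Let $\psi$ be a DNF formula in $r$ variables with three literals in each conjunction. Take a constant state coordinate $\xi$. For $l=1,2,3$, take two inputs $u_l,u'_l\in\{\eps,0\}$ and three state coordinates with the updates
\begin{gather*}
a_l\leftarrow(a_l+1)\oplus u_l,\qquad b_l\leftarrow(b_l+\omega)\oplus u_l,\\
c_l\leftarrow(c_l+1)\oplus u'_l.
\end{gather*}
Let $N=q_r+1$. In $X$, let $\xi$ range over $[0,q_r]$, with all other coordinates equal to $\eps$. The possible finite final values of $(a_l,b_l,c_l)$ are the triples $(k,k\omega,k')$ with integers $0\le k,k'\le q_r$. Here $k$ and $k'$ are the largest ages at which $u_l$ and $u'_l$ equal $0$.

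Suppose that the $l$-th literal of a conjunction asks for $\zeta_i=1$. Translate it into
\[c_l\le b_l<c_l+|\eta_{i-1}|,\qquad a_l\le\xi\le a_l+0.5q_i.\]
If it asks for $\zeta_i=0$, replace the second condition by $a_l+0.5q_i\le\xi\le a_l+1.1q_i$. These conditions force $a_l,b_l,c_l$ to be finite. They can be met exactly when $\xi\in W_i^1$, respectively $\xi\in W_i^0$, since the integers needed satisfy $0\le k'=\lfloor k\omega\rfloor\le k\le\xi\le q_r$. Let $S$ be the translation of the whole formula $\psi$.

If $\psi$ is a tautology and $\xi\in[0,q_r]$, choose $\zeta$ with $\xi\in W_i^{\zeta_i}$ for all $i$. A conjunction that is true at $\zeta$ shows that $S$ is reachable. If some $\zeta$ falsifies $\psi$, then the number $\xi$ of Lemma~\ref{lem:cf} fails a literal in every conjunction. Hence $X\subseteq K^{(N)}$ exactly when $\psi$ is a tautology. Larger $n$ and $m$ are obtained by padding. This completes the proof of Theorem~\ref{thm:class}.

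\section{Conclusion}\label{sec:con}
We gave an exact solution to the backward reachability problem of \cite{lly} for all horizons. The main observation is that the first age at which no input fits below a given final state can be located with at most $n^2$ integer variables. In fixed dimension, this makes safety verification and minimum-time control polynomial for rational data. In general, the problems are complete for the third and fourth levels of the polynomial hierarchy, and restricting the control region to a tropical polyhedron lowers them by exactly one level. The degree of our polynomial bounds depends on $n$ and $m$, and we have not studied practical performance. The method relies on the inputs acting independently on the final state, so it does not cover disturbances or constraints on intermediate states.

\end{document}
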